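# Sparring with UCB: Almost Square-Root Regret on Every Instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zimmert and Seldin (2021) proved that two copies of Tsallis-INF that spar with each other have logarithmic regret in stochastic dueling bandits. We show that this guarantee does not extend to the standard optimistic algorithms, and we determine by how much it fails. For UCB and KL-UCB with any exploration constant, the regret of Sparring is at least $\sqrt T\exp(-C\sqrt{\log T})$. This holds on *every* fixed instance with a Condorcet winner and non-deterministic duels. For two-armed UCB with the usual exploration constants we prove a matching upper bound, so the regret is $\sqrt T\exp(-\Theta(\sqrt{\log T}))$. We also show that enlarging the confidence radius by an arbitrarily small, time-dependent fraction can make the regret linear along a sequence of horizons.

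**Keywords:** Bandits, Dueling Bandits, Sparring, UCB, KL-UCB, Lower Bounds

## 1 Introduction

In a dueling bandit problem the learner selects two arms and observes which of them wins. Ailon et al. (2014) proposed a simple reduction to ordinary bandits, called Sparring: two copies of a bandit algorithm select one arm each, and each copy is rewarded when its arm wins. Sparring performed best in their experiments. They conjectured that its regret is essentially the combined regret of the two base algorithms, while cautioning that the copies might get stuck together.

Each copy faces rewards that depend on the other. Zimmert and Seldin (2021, Section 6) observed that in the utility-based model the opponent is a stochastically constrained adversary (Wei and Luo, 2018). They deduced that Sparring with Tsallis-INF has regret $O(\sum_{i:\Delta_i>0}\log(T)/\Delta_i)$, where $\Delta_i$ are the gaps. Saha and Gaillard (2022) extended this to all preference matrices with a Condorcet winner.

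The guarantee of Tsallis-INF does not have the optimal leading constant, whereas that of KL-UCB does (Cappé et al., 2013). The most direct attempt to improve the dueling result is therefore to replace the base algorithm. Zimmert and Seldin advised against using stochastic algorithms, on the basis of experiments with an adversary that keeps moving all means up and down. A sparring partner is far more benign than that adversary, because it is itself trying to settle on the best arm. We are not aware of a published regret bound, upper or lower, for Sparring with UCB.

Some base algorithms fail for a trivial reason. Two copies of an elimination algorithm that cycle through the arms in the same order see only fair coins. Our lower bound does not rely on such initial symmetry: it allows any initial order and any tie-breaking, and the failure occurs long after both copies have found the best arm.

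Our contributions are as follows (see also Table 1).

1. We prove that Sparring with UCB or KL-UCB has regret at least $\sqrt T e^{-C\sqrt{\log T}}$, for every number of arms, every non-degenerate instance, and every exploration constant.
2. We prove an upper bound of $\sqrt Te^{-c\sqrt{\log T}}$ for UCB with two arms. Thus both the exponent $1/2$ and the form of the correction are tight.
3. We show that rounding $\log t$ up to a geometric grid in the UCB index, however fine the grid, leads to linear regret along a sequence of horizons.

| Base algorithm | Regret of Sparring | Source |
|---|---|---|
| Tsallis-INF | $O(\log T)$ | Zimmert and Seldin (2021); Saha and Gaillard (2022) |
| UCB, KL-UCB | $\ge\sqrt Te^{-C\sqrt{\log T}}$ | Theorem 1 |
| UCB, two arms | $\sqrt Te^{-\Theta(\sqrt{\log T})}$ | Theorem 2 |
| UCB with a rounded logarithm | not $o(T)$ | Theorem 3 |

*Table 1: Regret on a fixed instance. With standard parameters, all these base algorithms have logarithmic regret in ordinary stochastic bandits.*

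Hansen et al. (2021) observed that independent UCB learners can synchronize their exploration in pricing games with low noise. In our setting the game is zero-sum and synchronization is a rare event. Fan and Glynn (2021) showed that rare events can drive the regret of optimized algorithms under misspecification. Their mechanism is underestimation of the best arm, which wider confidence intervals mitigate. Ours persists for every exploration constant. The positive results for Thompson Sampling of Sui et al. (2017) and Abe et al. (2026) use a posterior shared by the two sides, so they concern a different reduction.

Sections 2 and 3 define the problem and the algorithms. Section 4 states the results and explains the rate. Section 5 proves the theorems from four lemmas, which are proved in the appendix. Section 6 lists open questions.

## 2 Problem Setting

There are $K\ge2$ arms and a skew-symmetric matrix $(a_{ij})$ with $|a_{ij}|<1$. In round $t$, player $A$ selects an arm $I_t$ and player $B$ selects an arm $J_t$. Player $A$ receives a score $\xi_t\in\{-1,1\}$ with conditional mean $a_{I_tJ_t}$, and $B$ receives $-\xi_t$.

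Arm 1 is a *Condorcet winner*: $\Delta_i:=a_{1i}>0$ for all $i\ne1$, and $\Delta_1=0$. The pseudo-regret is
$$\overline{Reg}_T=\mathbb E\Big[\sum_{t=1}^T(\Delta_{I_t}+\Delta_{J_t})\Big].$$
The *utility-based* model of Zimmert and Seldin is the case $a_{ij}=u_i-u_j$.

A round is *quiet* if both players select arm 1, *solo* if exactly one selects a suboptimal arm, and a *collision* if both select suboptimal arms. An *episode* is a maximal interval of non-quiet rounds.

## 3 Optimistic Index Policies

For a given player, let $N_{t,i}$ be the number of plays of arm $i$ before round $t$, and let $Z_{t,i}$ be their total score. We add a superscript $A$ or $B$ when needed. The pair $(N_{t,i},Z_{t,i})$ is the *state* of the arm. The index of a state $\sigma=(n,z)$ is
$$U(\sigma;t)=\sup\{q: n\,d(z/n,q)\le f(t)\},$$
where
$$d(x,q)=\int_x^q\frac{2(s-x)}{v(s)}\,ds\quad\text{for }q\ge x,\qquad d(x,q)=0\quad\text{for }q<x.$$
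Unplayed arms have infinite index. Each player selects an arm maximizing $U_{t,i}:=U((N_{t,i},Z_{t,i});t)$. Ties may be broken by any rule that uses the past and independent randomness. Both players use the same $v$ and the same exploration function $f\ge0$.

We consider two choices of $v$.

- **UCB:** $v\equiv1$, so $U=z/n+\sqrt{f(t)/n}$. The usual index $\hat\mu+\sqrt{\alpha\log(t)/n}$ for rewards in $\{0,1\}$ corresponds to $f(t)=4\alpha\log t$.
- **KL-UCB:** $v(s)=1-s^2$ and $q\le1$, so $d(x,q)=2\,\mathrm{kl}(\frac{1+x}2,\frac{1+q}2)$ for $q\ge x$. The usual choices are $f(t)=2\log t$ and $f(t)=2\log t+6\log\log t$ for large $t$.

We call $f$ *regular* if it is continuously differentiable for large $t$ and $tf'(t)\to\beta\in(0,\infty)$. All the functions above are regular.

## 4 Main Results

### 4.1 A Lower Bound for Every Instance

**Theorem 1.** *Fix any instance as in Section 2, and let both players use UCB or KL-UCB with a regular exploration function. There is a constant $C$ such that the following holds for all sufficiently large $T$. With probability at least $T^{-1/2}e^{-C\sqrt{\log T}}$, both players select the same suboptimal arm in at least $T/(2\log^3T)$ of the first $T$ rounds. Consequently, for a constant $C'$,*
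$$\overline{Reg}_T\ge\sqrt T\,e^{-C'\sqrt{\log T}}.$$

The proof works for any prescribed suboptimal arm, including the worst one.

### 4.2 A Matching Upper Bound for Two Arms

**Theorem 2.** *Let $K=2$ and let both players use UCB with $f(t)=\beta\log t$, where $\beta>2$. There are constants $c,C>0$ such that for all sufficiently large $T$,*
$$\sqrt T\,e^{-C\sqrt{\log T}}\le\overline{Reg}_T\le\sqrt T\,e^{-c\sqrt{\log T}}.$$

The condition $\beta>2$ means $\alpha>1/2$. It covers UCB1 (Auer et al., 2002) and the version of UCB given by Ailon et al. (2014).

### 4.3 Linear Regret with a Rounded Logarithm

**Theorem 3.** *Fix $\beta,\eta>0$. Let both players use UCB with $f(t)=\beta(1+\eta)^k$, where $k\ge0$ is the smallest integer with $(1+\eta)^k\ge\log t$. On every utility-based instance with a unique best arm,*
$$\limsup_{T\to\infty}\overline{Reg}_T/T>0.$$

Here $\beta\log t\le f(t)\le(1+\eta)\beta\log t$ for $t\ge3$. In an ordinary stochastic bandit, the rounding therefore costs only a factor $1+\eta$ in the standard regret bound.

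### 4.4 Intuition Behind the Rate

This subsection is informal. Write $L=\log T$ and consider UCB.

Once both players have settled on arm 1, its scores are fair coins and its index is close to zero. A suboptimal arm with gap $\Delta$ is explored when $z+\sqrt{nf}$ becomes positive, which happens with $n\approx f/\Delta^2$. Each play increases $\sqrt{nf}$ by about $\Delta/2$. Against arm 1, the score $z$ falls by $\Delta$ per play, so exploration soon stops. If the opponent explores the same arm, then $z$ has no drift and $z+\sqrt{nf}$ grows. One collision can thus lock both players onto the arm.

Collisions might seem negligible, since each player explores only $O(1)$ times between $T/2$ and $T$. However, there are only $O(L^2)$ likely states, and two players in the same state are due to explore at nearly the same time. They are separated only by their scores on arm 1, which are essentially $S$ and $-S$ for one random walk $S$. This walk is near zero at the relevant time with probability about $T^{-1/2}$.

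Both players stay on arm 1 while $S$ lies between two walls, which approach each other at speed about $1/L$. Staying between the walls until they are $w$ apart has probability $e^{-\Theta(L/w)}$. The first player to explore must then collect a net $w$ wins to make the other explore too, which has probability $e^{-\Theta(w)}$. The best trade-off is $w\approx\sqrt L$.

## 5 Proofs

### 5.1 Notation

Throughout,
$$L=\log T,\qquad h=\lceil\sqrt L\rceil,\qquad M=\lceil L^{13}\rceil,$$
and $T$ is sufficiently large. Every fixed power of $L$ is $e^{o(h)}$. Positive constants $c,C$ depend only on the instance and the algorithm, and may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$.

We generate the scores from independent i.i.d. *tapes*, as in the reward-stack model (Lattimore and Szepesvári, 2020).

- The *quiet tape* lists $A$'s scores in quiet rounds. Its partial sums $S_m$ form a simple random walk.
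- Each player has a *solo tape* for each arm $i\neq1$. It lists that player's scores with $i$ against arm 1, and has mean $-\Delta_i$.
- The *collision tape* consists of uniform variables on $[0,1]$. Player $A$ wins a collision if the next entry is at most $(1+a_{I_tJ_t})/2$.

Given the history up to a stopping time, the unread entries have their original law. Appendix A lists the standard random walk estimates (R1)–(R4) that we use.

For a state $\sigma=(n,z)$ we define its *level* and its *wall* by
$$r(\sigma)=n\,d(z/n,0),\qquad g_\sigma(t)=t\,U(\sigma;t)-\sqrt{tf(t)}.$$
For $z<0$, the level is the value of $f$ at which the index crosses zero. We also put
$$\mathcal I_\sigma=\{t\in[e^h/2,2T]:|U(\sigma;t)|\le1/(nL)\}.$$
For regular $f$ this set is an interval, because $U$ is monotone in $t$.

### 5.2 Key Lemmas

In this subsection $f$ is regular. The proofs are in Appendix B.

**Lemma 4.** *Let $\sigma=(n,z)$, $U=U(\sigma;t)$ and $\delta>0$. Part 1 holds for all $t$, and the other parts for $e^h/2\le t\le2T$.*

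1. *$z/n\le U\le z/n+\sqrt{f(t)/n}$.*
2. *If $r(\sigma)\le f(t)-\delta$, then $U\ge\min\{\frac12,\frac{\delta}{3\sqrt{nf(t)}}\}$. If $r(\sigma)\ge f(t)+\delta$, then $U\le-\frac{\delta}{4n}$.*
3. *If $U\le\frac12$, then $c/n\le t\,\partial_tU\le C/f(t)$.*
4. *If $n\le M$ and $t\in\mathcal I_\sigma$, then $c/n\le g_\sigma'(t)\le C/f(t)$.*
5. *If $|t-n|\le M+1$ and $|z|\le2L\sqrt t$, then $tU=z+\sqrt{tf(t)}+o(1)$.*

Whenever Part 5 applies to arm 1, it gives a decision rule. Between arm 1 and an arm in state $\sigma$, a player strictly prefers
$$\text{arm 1 if }Z_{t,1}\ge g_\sigma(t)+1,\qquad\text{the other arm if }Z_{t,1}\le g_\sigma(t)-1.\tag{1}$$

The next lemma shows that, while few rounds have been non-quiet, a collision requires the walk $S$ to hit one of a few fixed points.

**Lemma 5.** *Suppose that an episode starts in round $s\in[e^h,T]$, after $m$ quiet rounds, and that $|S_m|\le L\sqrt m$.*

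1. *Suppose that $A$'s first suboptimal play in the episode uses an arm in state $\sigma$ and is preceded by at most $M$ non-quiet rounds in total. Then every $t$ with $|t-s|\le4M$ lies in $\mathcal I_\sigma$ and satisfies $|g_\sigma(t)-S_m|\le CM$. The same holds for $B$ with $-S_m$ in place of $S_m$.*
2. *There is a deterministic set $\mathcal C$ of at most $CM^9$ integer pairs, all with first coordinate at least $e^h/2$, such that $(m,S_m)\in\mathcal C$ whenever Part 1 applies to both players.*

The last two lemmas give the probability of bringing the players into the same states and of keeping the walk between the walls.

**Lemma 6.** *There are $\tau\in[cT,T/2]$ and states $\sigma_i=(n_i,z_i)$, $i\ge2$, with $n_i\asymp-z_i\asymp L$ and*
$$r(\sigma_2)=f(\tau),\qquad r(\sigma_i)\ge f(\tau)+c/L\quad(i\ge3),$$
*such that the following has probability at least $e^{-Ch}$. At the start of round $t_-=\lfloor\tau(1-L^{-2})\rfloor$, both players have each arm $i\ge2$ in state $\sigma_i$, and both have $|Z_{t_-,1}|\le2\sqrt T/L$.*

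**Lemma 7.** *Fix $c_0>0$. Let $n\asymp T/L^2$ and let $(R_j)$ be a simple random walk from an integer $R_0$ with $|R_0|\le2\sqrt T/L$. With probability at least $T^{-1/2}e^{-Ch}$, we have $|R_n|\le1$ and*
$$|R_{n-j}|\le\min\{h+c_0j/L,\ \sqrt T\}\qquad\text{for all }0\le j\le n.$$

### 5.3 Proof of Theorem 1

Condition on a history up to round $t_-$ in the event of Lemma 6, and let $t_+=\tau(1+L^{-2})$. On $[t_-,t_+]$ we have $f(t)=f(\tau)+O(L^{-2})$. By Lemma 4.2, the arms $i\ge3$ have index at most $-cL^{-2}$ there. On the event constructed below, arm 1 has index $O(L/\sqrt T)$ in absolute value, so these arms are never selected.

**Staying between the walls.** Let $D_t$ be $A$'s total score before round $t$, and let $Y=-\sum_{i\ge2}z_i=O(L)$. As long as $A$ has played only arm 1 since $t_-$, we have $Z^A_{t,1}=Y+D_t$. Under the same condition for $B$, we have $Z^B_{t,1}=Y-D_t$.

Put $b(t)=Y-g_{\sigma_2}(t)$. By (1), for a player who has not yet left arm 1:

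- $A$ stays if $D_t\ge-b(t)+1$, and selects arm 2 if $D_t\le-b(t)-1$;
- $B$ stays if $D_t\le b(t)-1$, and selects arm 2 if $D_t\ge b(t)+1$.

Since $U(\sigma_2;\tau)=0$, Lemma 4.3 gives $|U(\sigma_2;t)|\le CL^{-3}$ on $[t_-,t_+]$. This interval is therefore contained in $\mathcal I_{\sigma_2}$, and $-b'\asymp1/L$ on it by Lemma 4.4. Moreover, $b(\tau)=Y+\sqrt{\tau f(\tau)}\asymp\sqrt{TL}$. Hence there is an integer $t_*\in[\tau,\tau+CL^{3/2}\sqrt T]$ with
$$2h\le b(t_*)\le2h+1,\qquad b(t_*-j)\ge2h+c_0j/L\quad(0\le j\le t_*-t_-).$$

We apply Lemma 7 to the unread quiet tape, with $R_0=D_{t_-}$ and $n=t_*-t_-\asymp T/L^2$. With probability at least $T^{-1/2}e^{-Ch}$, all rounds in $[t_-,t_*)$ are quiet and $|D_{t_*}|\le1$.

**A condition for staying on arm 2.** Write $\sigma_2=(n,z)$. We claim that there is $c_1>0$ with the following property. Suppose that in a round $t\in[\tau,t_+]$ a player has $Z_{t,1}=O(L)$ and has arm 2 in state $(n+j,z+\zeta)$, where
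$$1\le j\le T/L^3,\qquad\zeta\ge-c_1\min\{j,\sqrt{jL}\}.\tag{2}$$
Then the player selects arm 2.

To prove this, let $\mu=\min\{j/n,\sqrt{j/n}\}$. Then $\sqrt{1+j/n}\ge1+\mu/3$. For small $c_1$, condition (2) gives $-\zeta\le|z|\mu/6$. Since $\mu\ge1/n$,
$$\lambda:=\frac{\max\{|z|-\zeta,0\}}{|z|\sqrt{1+j/n}}\le\frac{1+\mu/6}{1+\mu/3}\le1-\frac cL.$$
For $x<0$, the ratio
$$\frac{d(x,0)}{x^2}=\int_0^1\frac{2(1-s)}{v(sx)}\,ds$$
is nondecreasing in $|x|$. Because $\lambda\le1$, the new empirical mean is at least $z/n$. It follows that
$$r(n+j,z+\zeta)\le\lambda^2r(\sigma_2)\le f(t)-c.$$
By Lemma 4.2, arm 2 has index at least $c/\sqrt{(n+j)L}\ge cL/\sqrt T$. By Lemma 4.1, arm 1 has index at most $C\sqrt{L/T}$. This proves the claim.

**Creating a collision.** From round $t_*$ on, we prescribe $O(h)$ outcomes. During these rounds $b$ changes by $o(1)$.

1. Player $A$ wins until $B$ first selects arm 2. This happens when $D_t=2h+O(1)$.
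2. Starting with that round, $B$ wins until $A$ first selects arm 2. This happens when $D_t=-2h+O(1)$.
3. Starting with that round, $A$ wins $2h$ times.

By (2), each player keeps selecting arm 2 after its first selection. At the end, both have $\zeta=2h+O(1)\ge h$. Each prescribed outcome has probability at least $(1-\Delta_2)/2$, so the whole sequence has probability at least $e^{-Ch}$.

**Remaining locked.** While both players select arm 2, the scores are fair coins. Let $R_j$ be the sum of $A$'s next $j$ such scores. Both players satisfy (2) for another $\lceil T/(2L^3)\rceil$ rounds provided that
$$|R_j|\le h+c_1\min\{j,\sqrt{jL}\}\qquad\text{for all }j\le T.$$
By (R1), this fails on a block $2^k\le j<2^{k+1}$ with probability at most
$$2\exp\Big(-2^{-k-2}\big(h+c_1\min\{2^k,\sqrt{2^kL}\}\big)^2\Big)\le2e^{-ch}.$$
There are $O(L)$ blocks, so the condition holds with probability at least $1/2$. All these rounds precede $t_+<T$.

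Multiplying the probabilities proves the first assertion. Each locked round costs $2\Delta_2$, and $L^3=e^{o(h)}$, which gives the regret bound. ∎

### 5.4 Proof of Theorem 2

The lower bound is Theorem 1. For the upper bound, write $\Delta=\Delta_2$. Choose $1/\beta<\theta_0<\theta_1<1/2$ and $1<\gamma<\beta\theta_0$, and set $T_0=\lceil T^{\theta_0}\rceil$ and $T_1=\lceil T^{\theta_1}\rceil$. Episodes are truncated at round $T$.

**The good event.** Let $G_{t,i}$ be the sum of the conditional means of the scores counted in $Z_{t,i}$. Let $\mathcal G$ be the event that the following hold over the first $T$ rounds and the first $T$ entries of each tape.

- (a) $|Z_{t,i}-G_{t,i}|\le\sqrt{\gamma N_{t,i}L}$ for both players and both arms.
- (b) $|S_m|\le L\sqrt m$.
- (c) For every $k$, any $k$ consecutive entries of a solo tape sum to at most $2L/\Delta-\Delta k/2$.
- (d) Over any $\lceil L^4\rceil$ consecutive collision scores of $A$, which are fair coins, the partial sums have range greater than $L^{5/4}$.

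For (a), fix $q\in(1,\gamma)$ and apply (R1) on the blocks $q^k\le N_{t,i}<q^{k+1}$. The failure probability is at most $CL\,T^{-\gamma/(2q)}$. By (R1), (R2) and (R4), conditions (b)–(d) fail with probability $O(1/T)$. Hence $\mathbb P(\mathcal G^c)\le T^{-1/2-c}$. We now work on $\mathcal G$.

Let $\kappa_t$ be the number of collisions before round $t$, and let $k^A_t,k^B_t$ be the numbers of solo plays of arm 2 by each player. Then $G^A_{t,2}=-\Delta k_t^A$, $G^A_{t,1}=\Delta k^B_t$ and $N^A_{t,2}=\kappa_t+k_t^A$. Every statement below about $A$ also holds for $B$.

For $t\ge T_0$, condition (a) and $f(t)\ge\beta\theta_0L$ give
$$U^A_{t,1}\ge c\sqrt{L/N^A_{t,1}}.\tag{3}$$
If $A$ selects arm 2 in such a round, then
$$-\Delta k^A_t/N^A_{t,2}+C\sqrt{L/N^A_{t,2}}\ge c\sqrt{L/N^A_{t,1}}.$$
In that round, therefore,
$$k_t^A\le C\big(L+\sqrt{\kappa_tL}\big),\qquad N^A_{t,2}\le CN^A_{t,1}.\tag{4}$$
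By considering the last play of arm 2, we see that (4) holds in every round if we add $T_0+1$ to the right-hand sides. In particular,
$$N^A_{t,1}\ge ct\quad\text{and}\quad0<U^A_{t,1}\le T^{-c}\qquad\text{for }t\ge T_1-1.\tag{5}$$

Suppose that a collision occurs in round $t\ge T_0$, in an episode that started in round $s$. Applying (4) to both players gives
$$\kappa_t\le CN^A_{t,1}\le C(s+k^B_t)\le C\big(s+L+\sqrt{\kappa_tL}\big).$$
Thus at most $C(s+T_0)$ collisions occur up to the end of an episode that starts in round $s$.

We call an episode starting at $s\ge T_1$ *light* if $\kappa_s<L^{12}$, and *heavy* otherwise. Let $s^*$ be the start of the last light episode that contains a collision, with $s^*=T_1$ if there is none. By the preceding bound, at most $Cs^*$ collisions occur outside heavy episodes.

**Heavy episodes are short.** Consider a heavy episode starting at $s$, and one of the players. Put
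$$x_t=N_{t,2}(U_{t,2}-U_{t,1})=Z_{t,2}+\sqrt{N_{t,2}f(t)}-N_{t,2}U_{t,1},$$
and let $\lambda=N_{s,2}/N_{s,1}\in(0,C]$. For rounds $s-1\le t\le s+L^5$,
$$x_t-x_s=(Z_{t,2}-Z_{s,2})-\lambda(Z_{t,1}-Z_{s,1})+o(1).\tag{6}$$
Indeed, $N_{s,2}\ge L^{12}$, so $\sqrt{N_{t,2}f(t)}$ changes by $O(L^5\sqrt{L/L^{12}})+o(1)=o(1)$. By (5), the other errors are at most a power of $L$ times $T^{-c}$.

Round $s-1$ is quiet, so $x_{s-1}\le0$ and $x_s\le C$. Consider the first $\lfloor L^5\rfloor$ rounds of the episode, or all its rounds if it is shorter. Write $\zeta_i=Z_{t,i}-Z_{s,i}$.

By (c), $\zeta_1\ge\Delta k/2-CL$, where $k$ counts the opponent's solo plays in the episode so far. Whenever the player selects arm 2 we have $x_t\ge0$, so (6) gives $\zeta_2\ge-CL$. Since $\zeta_2$ changes only in such rounds, this bound holds throughout.

The four quantities $\zeta_i^A,\zeta_i^B$ sum to zero. Hence there are at most $CL$ solo rounds and $|\zeta_2^A|\le CL$. The partial sums of the collision scores thus stay within $CL$, and (d) limits the number of collisions to $\lceil L^4\rceil$. So the episode has fewer than $L^5$ rounds.

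By (6), the winner of a collision selects arm 2 again. Every heavy episode that ends before round $T$ therefore ends with a solo round. Together with (4), this yields
$$\kappa_{T+1}\le Cs^*+CL^5\big(T_0+\sqrt{\kappa_{T+1}L}\big).$$
Since $s^*\ge T_1$, we obtain $\kappa_{T+1}\le Cs^*$. By (4), the number of solo rounds is also at most $Cs^*$. Therefore
$$\overline{Reg}_T\le C\,\mathbb E[s^*\mathbf 1_{\mathcal G}]+2T^{1/2-c}.\tag{7}$$

**Light episodes rarely contain a collision.** Suppose that a light episode starts in round $s$, after $m$ quiet rounds, and contains a collision. By (4), at most $M$ non-quiet rounds precede its first collision. Lemma 5 thus applies to both players, and $(m,S_m)\in\mathcal C$.

Let $\sigma^A,\sigma^B$ be the states of arm 2 in round $s$. Define the *margin* of player $P$ as $Z^P_{s,1}-g_{\sigma^P}(s)$. Within distance $4M$ of $s$, both walls have slope between $0$ and $C/L$.

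*Case 1: some margin exceeds $h$.* Say it is $B$'s, and let $s+j$ be the first round of the episode in which $B$ selects arm 2. Rounds $s,\dots,s+j-1$ are solo plays of $A$. By (1), $A$'s scores in them sum to at least
$$h-1-Cj/L\ge h-1-\Delta j/2.$$
These scores are unread at the end of the $m$-th quiet round. By (R2), given the history up to that round, such a partial sum occurs on one of the solo tapes with probability at most $Ce^{-ch}$. By (R3), for each fixed $(m,x)\in\mathcal C$, this case occurs with $S_m=x$ with probability at most $Cm^{-1/2}e^{-ch}$.

*Case 2: both margins are at most $h$.* We first show that the $J=\lfloor hL\rfloor$ rounds before $s$ were quiet.

Suppose instead that one player, say $A$, selected arm 2 in one of them. Let $\sigma'=(n',z')$ be the state of $A$'s arm 2 at the start of that earlier episode. Write $\sigma^A=(n,z)$, so that $n'<n\le M$. Let $u=U(\sigma^A;s)$ and $u'=U(\sigma';s)$.

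Lemma 5.1, applied to both episodes, and Lemma 4.5 show that $u$ and $u'$ both equal $U^A_{s,1}+O(M/s)$. By (3) and (b), $c\sqrt{L/s}\le U^A_{s,1}\le CL/\sqrt s$. Now
$$-z/\sqrt n=\sqrt{f(s)}-\sqrt n\,u,\qquad-z'/\sqrt{n'}=\sqrt{f(s)}-\sqrt{n'}\,u'.$$
Hence $z,z'<0$, and the fractions $z^2/n$ and $z'^2/n'$ differ by less than $M^{-2}$. Their denominators are at most $M$, so they are equal. This gives $\sqrt{n/n'}=u'/u=1+O(M/\sqrt s)$, which contradicts $n/n'\ge1+1/M$.

So these $J$ rounds were quiet. By (1), for $1\le j\le J$ and both players $P$,
$$Z^P_{s-j,1}\ge g_{\sigma^P}(s-j)-1\ge g_{\sigma^P}(s)-Ch\ge Z^P_{s,1}-Ch.$$
Together, the two inequalities say that $|S_{m-j}-S_m|\le Ch$ for all $j\le J$. This event depends only on the last $J$ increments, and by (R4) it has probability at most $Ce^{-cJ/h^2}\le Ce^{-ch}$. Given these increments, $S_m=x$ has probability at most $Cm^{-1/2}$ by (R3). We obtain the same bound as in Case 1.

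**Finishing the proof.** In both cases $s\le m+M+1\le2m$. A union bound over $\mathcal C$ gives
$$\mathbb E[s^*\mathbf 1_{\mathcal G}]\le T_1+\sum_{(m,x)\in\mathcal C,\ m\le T}2m\cdot Cm^{-1/2}e^{-ch}\le T_1+CM^9\sqrt Te^{-ch}.$$
Since $M^9=e^{o(h)}$ and $\theta_1<1/2$, substituting into (7) completes the proof. ∎

### 5.5 Proof of Theorem 3

Let arm 2 be a second-best arm, and define $G_{t,i}$ as in Section 5.4. By (R1) on dyadic blocks and the Borel–Cantelli lemma, almost surely
$$|Z_{t,i}-G_{t,i}|=O\Big(\sqrt{N_{t,i}\log\log(N_{t,i}+3)}\Big)=o\Big(\sqrt{N_{t,i}f(t)}\Big)\qquad\text{as }t\to\infty.$$
Fix such a sample path. Since $G_{t,1}\ge0$, both indices of arm 1 are positive from some round on.

Let $t_k$ be the round of the $k$-th jump of $f$, and let $f_k=f(t_k)$. For large $k$ we have $f\le f_k/(1+\eta)$ before round $t_k$, and $f=f_k$ on $[t_k,2t_k]$. Apart from finitely many rounds, a suboptimal arm is played only when its index is positive. Considering its last play before $t_k$, we obtain for both players
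$$G_{t_k,i}\ge-(1+o(1))\sqrt{N_{t_k,i}f_k/(1+\eta)}\qquad(i\ne1).\tag{8}$$
The sum of $G_{t_k,i}$ over all arms and both players is zero. Therefore $G_{t_k,1}\le C\sqrt{t_kf_k}$ for both players.

Fix $\varepsilon\in(0,1/4)$, and suppose that fewer than $\varepsilon t_k$ rounds before $t_k$ are non-quiet. Consider a round $t\in[t_k,(1+\varepsilon)t_k]$ such that neither player has selected arm 1 in $[t_k,t)$. Then $U_{t,1}\le C\sqrt{f_k/t_k}$, with $C$ independent of $\varepsilon$.

Arm 2 has nonnegative mean score against every suboptimal arm, so $G_{t,2}\ge G_{t_k,2}$. By (8),
$$U_{t,2}\ge\big(1-(1+\eta)^{-1/2}-o(1)\big)\sqrt{f_k/N_{t,2}}\ge c\sqrt{f_k/(\varepsilon t_k)}.$$
For a small deterministic $\varepsilon$, this exceeds $U_{t,1}$. By induction, neither player selects arm 1 in $[t_k,(1+\varepsilon)t_k]$.

Thus, almost surely, for all large $k$ at least $\varepsilon t_k$ of the first $2t_k$ rounds are non-quiet. Fatou's lemma gives
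$$\liminf_{k\to\infty}\overline{Reg}_{2t_k}/t_k\ge\varepsilon\min_{i\ne1}\Delta_i>0.\qquad∎$$

## 6 Discussion

The logarithmic guarantee for Sparring with Tsallis-INF cannot be sharpened, or even retained, by substituting UCB or KL-UCB. The substitution costs a factor $T^{1/2-o(1)}$ on every non-degenerate instance. This confirms the warning of Zimmert and Seldin about UCB, although the cause is simultaneous exploration rather than the large oscillations used in their experiments.

Our results are asymptotic, and we have not optimized the constants or the threshold on $T$. The event we construct has probability below $T^{-1/2}$, so the lower bound is compatible with good performance in simulations.

Our upper bound covers only UCB with two arms. With more arms, an episode may involve several suboptimal arms with very different numbers of plays, and we do not know whether the same rate holds. The lower bound uses the fact that both players have the same index function. It says nothing about players with different parameters or about randomized algorithms such as Thompson Sampling.

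## Appendix A. Technical Facts

We use the following standard estimates. The first two follow from Hoeffding's lemma and the maximal inequality for nonnegative supermartingales. For the last two see Feller (1968, Chapters VII and XIV).

**(R1)** If a martingale $(X_j)$ starts at zero and each increment lies in a predictable interval of length 2, then $\mathbb P(\max_{j\le n}|X_j|\ge x)\le2e^{-x^2/(2n)}$.

**(R2)** If $X_j$ is the sum of $j$ i.i.d. signs with mean $-\Delta<0$, then $\mathbb P(\exists j:X_j\ge x-\Delta j/2)\le e^{-\Delta x}$.

**(R3)** A simple random walk from zero satisfies $\mathbb P(S_n=x)\le C/\sqrt n$. If $x\equiv n\pmod2$, $|x|=O(\sqrt n)$ and $n$ is large, then also $\mathbb P(S_n=x)\ge c/\sqrt n$.

**(R4)** Let $w\ge2$. A simple random walk stays in $[-w,w]$ for $n$ steps with probability at most $Ce^{-cn/w^2}$. If it starts in $[-w/2,w/2]$, this probability is at least $e^{-C(1+n/w^2)}$.

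## Appendix B. Proofs of the Key Lemmas

### B.1 Proof of Lemma 4

Write $x=z/n$. Part 1 follows from $v\le1$. For $x<q\le1/2$ we have $\partial_qd=2(q-x)/v(q)\le4$. Also, $n\,d(x,U)=f(t)$ whenever $U\le1/2$.

*Part 2.* The second statement follows because $d(x,\cdot)$ is 4-Lipschitz on $(-\infty,1/2]$. For the first, we have $U\ge0$ and may assume $U<1/2$. On $[0,U]$, Part 1 gives $\partial_qd\le\frac83\sqrt{f(t)/n}$. Hence $\delta\le f(t)-r(\sigma)\le3U\sqrt{nf(t)}$.

*Part 3.* Implicit differentiation gives $t\,\partial_tU=tf'(t)/(n\,\partial_qd)$. The denominator is at most $4n$. By convexity of $d$ in $q$, it is at least $n\,d(x,U)/(U-x)\ge2f(t)/3$.

*Part 4.* We have $g_\sigma'=U+t\,\partial_tU-(\sqrt{tf})'$. The first term is at most $1/(nL)$ in absolute value, and the last is $O(\sqrt{L/t})=o(1/M)$. Part 3 gives the claim.

*Part 5.* Both $x$ and $U$ are $O(L/\sqrt t)$, so $v=1-O(L^2/t)$ between them. Thus $U=x+\sqrt{f(t)/n}\,(1+O(L^2/t))$. Multiplying by $t=n+O(M)$ gives the claim with error $O(ML/\sqrt t)=o(1)$. ∎

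### B.2 Proof of Lemma 5

*Part 1.* Let $s'\in[s,s+M]$ be the round of the play in question. In rounds $s-1$ and $s'$, $A$'s score on arm 1 is within $M+1$ of $S_m$. Lemma 4.5 therefore applies, and the index of arm 1 is $O(L/\sqrt s)$ in absolute value.

The index of $\sigma$ is at most that of arm 1 in round $s-1$, and at least that of arm 1 in round $s'$. By Lemma 4.3, it varies by $O(M/s)$ within distance $4M$ of $s$. So it is $O(L/\sqrt s)$ in absolute value there, and all these times lie in $\mathcal I_\sigma$.

By (1), $g_\sigma(s-1)\le S_m+M+2$ and $g_\sigma(s')\ge S_m-M-2$. By Lemma 4.4, $g_\sigma$ is 1-Lipschitz on $\mathcal I_\sigma$, which gives the claim. The argument for $B$ is the same.

*Part 2.* Let $\mathcal C$ consist of the integer pairs $(m,x)$ for which there are states $\sigma,\sigma'$, each with at most $M$ plays, such that
$$m\in\mathcal I_\sigma\cap\mathcal I_{\sigma'},\qquad|g_\sigma(m)-x|\le M^2,\qquad|g_{\sigma'}(m)+x|\le M^2.$$
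Since $|m-s|\le M+1$, Part 1 shows that $(m,S_m)\in\mathcal C$.

There are $O(M^4)$ pairs of states. For each pair, $g_\sigma+g_{\sigma'}$ has slope at least $c/M$ on the interval $\mathcal I_\sigma\cap\mathcal I_{\sigma'}$. It therefore lies in $[-2M^2,2M^2]$ for only $O(M^3)$ integers $m$. Each such $m$ allows $O(M^2)$ values of $x$. ∎

### B.3 Proof of Lemma 6

**The target states.** Describe a state by its numbers of wins $w$ and losses $y$. The level is zero for $y\le w$. For $y>w$ it equals
$$r(w,y)=\frac{(y-w)^2}{w+y}\quad\text{(UCB)},\qquad r(w,y)=2w\log\frac{2w}{w+y}+2y\log\frac{2y}{w+y}\quad\text{(KL-UCB)}.$$
In both cases $r$ is homogeneous of degree one, nonincreasing in $w$, nondecreasing in $y$, and at most $2(w+y)$.

On the cone $0<w<y$, the function $r$ is smooth, $\partial_yr>0$, and its Hessian is positive semidefinite with kernel exactly the radial direction. A level curve $r=\rho>0$ is never tangent to that direction. It therefore has the form $y=\rho\,\Phi(w/\rho)$, with $\Phi$ smooth and $\Phi''<0$.

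Let $p_i=(1-\Delta_i)/2\in(0,\frac12)$, and call $\{n(p_i,1-p_i):n>0\}$ the *ray* of arm $i$. In a conic neighborhood of the ray, $r$ is Lipschitz and $\partial_yr\ge c$.

Let $\sigma_2$ be a lattice point nearest to the point of level $f(T)-C_0$ on the ray of arm 2. Put $\rho=r(\sigma_2)$ and define $\tau$ by $f(\tau)=\rho$. For a large constant $C_0$, regularity of $f$ gives $cT\le\tau\le T/2$.

For $i\ge3$, take three consecutive integers $w$ next to the point where the ray meets the curve $r=\rho$. The second difference of $\rho\,\Phi(w/\rho)$ over them has absolute value $\asymp1/L$. So for one of them, say $w_i$, this function is at distance at least $c/L$ from the integers. Let $\sigma_i$ have $w_i$ wins and $y_i=\lceil\rho\,\Phi(w_i/\rho)\rceil$ losses. Then $r(\sigma_i)\ge\rho+c/L$.

Write $(w_2,y_2)$ for the wins and losses of $\sigma_2$. Every target is within $O(1)$ of its ray, and
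$$r(w_i,y_i-1)\le\rho-c/L\qquad(i\ge2).\tag{9}$$

**The quiet tape.** Let $t_1=\lceil2e^h\rceil$ and $\varepsilon=\min_{i\ne1}\Delta_i/8$, and let $C_1$ be a large constant. We require that

1. $|S_m|\le\varepsilon m+C_1$ for $m\le t_1$;
2. $|S_{t_-}|\le\sqrt T/L$;
3. $|S_m|\le L\sqrt m$ and $(m,S_m)\notin\mathcal C$ for $m\le t_-$.

By the law of large numbers, the first condition has probability at least $1/2$. Given the first $t_1$ entries, the second has probability at least $c/L$ by (R3). The third fails with probability at most $2Te^{-L^2/2}+CM^9e^{-h/2}=o(1/L)$. So all three hold with probability at least $c/L$. We condition on any first $t_-$ entries that satisfy them.

**The rounds before $t_1$.** By (R2), with probability at least $1/2$, the first $n$ entries of every solo tape sum to at most $C_1-4\varepsilon n$ for all $n$. Independently, with probability at least $e^{-Ch}$, the collision tape awards the first $C_2h$ collisions to $B$ whichever arms are played. The integer constant $C_2$ is chosen below.

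On these events, both players have $Z_{t,1}\ge-\varepsilon N_{t,1}-KC_1$ up to round $t_1$. This gives $U_{t,1}\ge-2\varepsilon$ if $N_{t,1}\ge KC_1/\varepsilon$. For the finitely many remaining states the same bound holds after a constant number of rounds, because $f\to\infty$.

As long as $B$ has won every collision, each suboptimal arm of $A$ has $Z_{t,i}\le C_1-4\varepsilon N_{t,i}$. Since $f(t)\le Ch$ for $t\le t_1$, Lemma 4.1 puts its index below $-2\varepsilon$ once $N_{t,i}\ge Ch$. During this time $A$ makes at most $C_3h$ suboptimal plays, where $C_3$ does not depend on $C_2$. We choose $C_2>C_3$, so that $B$ wins every collision before $t_1$.

The suboptimal arms of $B$ then satisfy $Z_{t,i}\le C_1+2C_3h-4\varepsilon N_{t,i}$, so they too are played at most $Ch$ times. Hence, with probability at least $e^{-Ch}$, every suboptimal arm has at most $Ch$ plays before round $t_1$. This last event depends only on the history, and we condition on any history in it.

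**Steering the solo tapes.** Fix a player and an arm $i\ge2$, and follow the states generated by the unread entries of its solo tape. Let $n'=n_i-C_4h$ for a large integer constant $C_4$.

By (R1), with probability at least $1/2$ the number of wins after $n$ plays stays within $Ch$ of $p_in$ for all $n\le n'$, where $C$ does not depend on $C_4$. All these states have level at most $\rho-1$. For $n\le\rho/4$ this follows from $r\le2n$. For larger $n$, the Lipschitz property gives $r\le\rho-cC_4h+Ch$.

For large $C_4$, the state after $n'$ plays has at most $w_i$ wins and at most $y_i$ losses. We prescribe the next $C_4h$ entries: first the missing wins, then the missing losses. By monotonicity and (9), every state before $\sigma_i$ has level at most $\rho-c/L$. The tapes are independent, so this succeeds for all $2(K-1)$ of them with probability at least $e^{-Ch}$.

**The rounds from $t_1$ to $t_-$.** We show by induction that in these rounds there is no collision and no arm is played in its target state. Suppose that this holds before round $t<t_-$. Then at most $2\sum_in_i\le M$ rounds have been non-quiet. By Lemma 4.5, both indices of arm 1 are $O(Le^{-h/2})$ in absolute value.

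A target state has level at least $f(t)+cL^{-2}$. By Lemma 4.2 its index is at most $-cL^{-3}$, so it is not played. A collision in round $t$ would belong to an episode starting at or after $t_1-M\ge e^h$. Lemma 5 would then give $(m,S_m)\in\mathcal C$ for some $m\le t_-$, which we have excluded. This completes the induction.

Finally, in the $M+1$ rounds before $t_-$, any arm short of its target has level at most $f(t)-c/L$. By Lemma 4.2 its index is at least $cL^{-2}$, so the round is not quiet. At most $M$ rounds are non-quiet in total, so every arm reaches its target before round $t_-$. Moreover, $|Z_{t_-,1}|\le|S_{t_-}|+2M+1\le2\sqrt T/L$ for both players. ∎

### B.4 Proof of Lemma 7

Let $x_0\in\{0,1\}$ have the parity of $R_0+n$. By reversing paths, it suffices to consider a walk $(R'_j)$ from $x_0$. We must bound from below the probability that $R'_n=R_0$ and $|R'_j|\le\min\{h+c_0j/L,\sqrt T\}$ for all $j\le n$.

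Let $j_k=\lceil(2^k-1)hL/c_0\rceil$. On the block $[j_k,j_{k+1}]$ we confine the walk to $[-2^kh,2^kh]$, which is allowed because $2^kh\le h+c_0j_k/L$. The walk starts each block in the middle half of its interval. By (R4), block $k$ succeeds with conditional probability at least $\exp(-C(1+2^{-k}h))$.

We stop at the first $J=j_k$ that exceeds $L^4$. This takes $O(\log L)$ blocks, so the total probability is at least $e^{-Ch}$. On this event, $|R'_J|\le\frac12(h+c_0J/L)$.

Given such a beginning, (R3) shows that $R'_n=R_0$ with probability at least $c/\sqrt n$. Violating the constraint at a time $j>J$ requires $|R'_j-R'_J|>c_0j/(2L)$ or $|R'_j-R'_J|>\sqrt T/2$. By (R1), these events have total probability at most $CTe^{-cL^2}=o(1/T)$. Subtracting this from $c/\sqrt n\ge2T^{-1/2}$ completes the proof. ∎
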